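# Causal Representation Learning without the Sparsest Fit: Two Variables per Surplus Edge

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent causal variables can be recovered from sufficiently changing distributions, up to mixing with their intimate neighbors, if the learned Markov network has as few edges as possible. This paper asks what is recovered when the learned network has $s$ edges too many. Such a fit can match estimated variables to true ones differently in different regions of the latent space, so the damage need not stay at the endpoints of the surplus edges. We show that it is nevertheless bounded. Under one global permutation, each true variable is a function of its own estimate, the estimates of its intimate neighbors, and a common set of at most $2s$ exceptional estimates. The bound holds for every graph and is attained. The proof never differentiates the mixing function, so the case $s=0$ extends the known theorem from smooth mixing to arbitrary homeomorphisms. We also determine the smallest positive surplus for each graph, treat approximate fits, and show that the edge count has no spurious valleys. In contrast, losing a single rank in the sufficient change condition can entangle all variables but one.

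## 1. Introduction

Causal representation learning seeks the latent causal variables behind measurements such as images, together with the relations among them (Schölkopf et al., 2021). One distribution is not enough, even when the latent variables are independent (Hyvärinen & Pajunen, 1999). Much of the theory therefore relies on data from several domains (Hyvärinen et al., 2019; Khemakhem et al., 2020).

Zhang et al. (2024) studied this problem with nonparametric mechanisms and nonparametric mixing. Under a sufficient change condition, they showed that a fit with the fewest edges in its Markov network recovers the true network. It also recovers each variable up to its *intimate neighbors*, the neighbors that are adjacent to all its other neighbors. Later results build on the same minimization (Ng et al., 2025a,b).

In these arguments the true graph embeds in the learned graph, and minimality turns the embedding into an isomorphism. One extra edge breaks this step. Zhang et al. (2024) point out a further obstacle: without minimality, the zeros of the Jacobian between true and estimated variables can switch positions from point to point. Yet practical methods, including theirs, only penalize a surrogate for the edge count. It is therefore natural to ask *how much identifiability one surplus edge costs*. In particular, can repeated switching carry the effect of a few surplus edges through an arbitrarily large graph?

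**Contributions.** We show that the cost is at most two estimated variables per surplus edge, and that this is sharp (Theorem 1). The result holds for homeomorphic mixing, which includes invertible LeakyReLU networks. Its main ingredient is a potential function that bounds the cumulative effect of switching (Proposition 3). We then find the smallest surplus that a suboptimal fit can have (Theorem 2), and show that the sufficient change condition admits no similar relaxation (Proposition 4). Finally, we extend the bound to approximate fits (Corollary 1) and prove that every differentiable fit can be deformed to the truth without gaining an edge (Theorem 3).

## 2. Problem Setting

The observations are generated from latent variables $Z=(Z_1,\dots,Z_n)$ by

$$X=g(Z),\qquad Z_i=f_i(\mathrm{PA}(Z_i),\epsilon_i;\theta_i^{(u)}),\qquad u=0,\dots,m. \tag{1}$$

Here $u$ indexes the domain, the noises are independent, and the parent sets form a directed acyclic graph (DAG). We assume only that $g:\mathbb R^n\to\mathcal X\subseteq\mathbb R^d$ is a homeomorphism onto its image $\mathcal X$. Let $p_u$ be the density of $Z$ in domain $u$, and put

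$$F=(\log p_u-\log p_0)_{u=1}^m:\ \mathbb R^n\to\mathbb R^m .$$

Two variables are nonadjacent in the Markov network $\mathcal M_Z$ if, in every domain, they are conditionally independent given the others. We write $|\mathcal M_Z|$ for the number of edges. We use the assumptions of Zhang et al. (2024), with their rank condition written in terms of columns.

- **A1 (Smooth and positive density).** Each $p_u$ is positive and $C^2$ on $\mathbb R^n$.
- **A2 (Sufficient changes).** At every point, the $2n+|\mathcal M_Z|$ vectors $\partial_iF$, $\partial_i^2F$ ($i\in[n]$) and $\partial_i\partial_jF$ ($\{i,j\}$ an edge) are linearly independent.

Under A1, $\partial_i\partial_j\log p_u=0$ for nonadjacent $i\ne j$ (Lin, 1997). Every graph occurs in a model satisfying A1 and A2. For example, take Gaussian domains whose natural parameters affinely span those of the Gaussian graphical model. Then $F$ is an injective affine image of the monomials $z_i$, $z_i^2$ and $z_iz_j$, the last ranging over edges.

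An **exact fit** consists of a homeomorphism $\hat g:\mathbb R^n\to\mathcal X$ and positive densities $\hat p_u$ for $\hat Z$ such that $\hat g(\hat Z)$ has the law of $X$ in every domain. Every density factorizes along a complete DAG, so we impose no structural equations on $\hat Z$. Let $\mathcal M_{\hat Z}$ be its Markov network. The **surplus** of the fit is

$$s=|\mathcal M_{\hat Z}|-|\mathcal M_Z|.$$

We write $Z=v(\hat Z)$ with $v=g^{-1}\circ\hat g$, and use $y$ for values of $\hat Z$.

Let $N_i$ be the set consisting of $i$ and its neighbors in $\mathcal M_Z$. Define $\hat N_k$ likewise in $\mathcal M_{\hat Z}$. The intimate neighbors of $Z_i$ are indexed by

$$\Psi_i=\{j\neq i: N_i\subseteq N_j\}.$$

## 3. Learning Causal Representations with Surplus Edges

### 3.1. Recovering Latent Causal Variables outside a Small Set

Since $v$ may have no Jacobian, we work with the open sets

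$$\Omega_{ik}=\{y:\ v_i\text{ is not constant on the line }y+\mathbb Re_k\}.$$

We say that $Z_i$ *depends on* $\hat Z_k$ if $\Omega_{ik}\ne\varnothing$. Each $Z_i$ is a function of the estimates on which it depends. For a function $h$ on $\mathbb R^n$, we write $\Delta_{kl}h=0$ if

$$h(y)+h(y+\alpha e_k+\beta e_l)=h(y+\alpha e_k)+h(y+\beta e_l)\quad\text{for all }y,\alpha,\beta .$$

Our starting point is a derivative-free form of Proposition 1 of Zhang et al. (2024).

**Proposition 1.** *Assume A1 and A2. In an exact fit, let $\hat Z_k$ and $\hat Z_l$ be distinct and nonadjacent. Then*

*(a) $\Delta_{kl}v=0$;*

*(b) $\Omega_{ik}\cap\Omega_{jl}=\varnothing$ whenever $j\in N_i$.*

The proof is in Appendix B. Next we match true variables to estimated ones locally. For a permutation $\pi$, let $\Omega_\pi=\bigcap_i\Omega_{i,\pi(i)}$. For a diffeomorphism these sets cover $\mathbb R^n$, by expansion of the Jacobian determinant. The following substitute is proved in Appendix C.

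**Proposition 2.** *For every homeomorphism $v$ of $\mathbb R^n$, the open set $\bigcup_\pi\Omega_\pi$ is dense and connected.*

Call a permutation $\pi$ an *embedding* if $\pi(N_i)\subseteq\hat N_{\pi(i)}$ for all $i$. Call two embeddings $\pi,\pi'$ *compatible* if

$$\pi'(N_i)\subseteq\hat N_{\pi(i)}\quad\text{for all }i. \tag{2}$$

This relation is symmetric. By Propositions 1 and 2, the local matchings of a fit are embeddings, and any two are joined by a chain of compatible ones. Such a chain can be long, and the variables that carry surplus edges can change along it. The next result controls the whole chain.

**Proposition 3 (Bound on switching).** *Let $\mathcal C$ be a set of embeddings that contains the identity and is connected under compatibility. Then there is a set $B\subseteq[n]$ with $|B|\le2s$ such that*

$$\hat N_i=N_i=\pi(N_i)\qquad\text{for all }i\notin B\text{ and }\pi\in\mathcal C .$$

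The proof is in Appendix D. It adds the embeddings one at a time and follows the orbits of the group they generate. Whenever a neighborhood stops being a union of orbits, a nonnegative count must drop. That count starts at $4s$, and each exceptional variable accounts for at least two units.

**Theorem 1 (Identifiability with surplus edges).** *Assume A1 and A2, and consider any exact fit. Then $s\ge0$. After a permutation of the estimated variables, there is a set $B\subseteq[n]$ with $|B|\le2s$ for which the following hold.*

*(a) $\mathcal M_Z$ is a subgraph of $\mathcal M_{\hat Z}$, and every surplus edge has both ends in $B$.*

*(b) Each $Z_i$ is solely a function of the $\hat Z_j$ with $j\in\{i\}\cup\Psi_i\cup B$. If $i\notin B$, then $Z_i$ can depend on $\hat Z_j$ only if $N_i\subseteq\hat N_j$.*

*(c) If $i$ is neither in $B$ nor adjacent to $B$, then $\hat Z_i$ is solely a function of $Z_i$ and its intimate neighbors.*

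The proof is in Appendix E. By (b), changing an estimate $\hat Z_j$ outside $B$ affects only those true variables that it could affect in a sparsest fit.

**Remark 1.** The true model is an exact fit, so the sparsest fits are those with $s=0$. For them $B$ is empty, and we obtain the recovery guarantees of Zhang et al. (2024, Theorems 2 and 3) without differentiability of $g$ or $\hat g$. If $\mathcal M_Z$ has maximum degree $D$, part (c) covers all but at most $2s(D+1)$ variables, however large $n$ is.

The networks in the next two examples follow from Lemma 3 in Appendix B.

**Example 1 (Sharpness).** Let $\mathcal M_Z$ be empty, and let $v$ rotate $s$ disjoint pairs of coordinates by $45^\circ$. Then $\mathcal M_{\hat Z}$ has $s$ edges. There are no intimate neighbors, and each of the $2s$ rotated estimates affects two true variables. Hence $|B|\ge2s$ under every permutation.

The neighbors of $B$ must also be excluded in (c). Let $\mathcal M_Z$ be complete bipartite with parts $\{1,2\}$ and $\{3,\dots,n\}$, where $n\ge4$. Again there are no intimate neighbors. The fit with $\hat Z_1=Z_1$, $\hat Z_2=Z_2$ and $\hat Z_i=Z_i-Z_1$ for all $i\geq3$ has only the surplus edge $\{1,2\}$.

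**Example 2 (Damage away from the surplus edges).** Take $Z_0,\dots,Z_5$ with all pairs adjacent except $\{1,2\},\{2,3\},\{3,4\},\{4,5\}$. Let $v(y)=(y_0,R(y_0)y_{1:5})$, where $R$ is a smooth path of rotations with $R(t)=I$ for $t\le0$. As $t$ increases, multiply $R$ on the left by successive quarter turns in the planes $(1,3)$, $(2,4)$ and $(3,5)$.

During these turns, the supports of the first two columns of $R$ lie in

$$(\{1,3\},\{2\}),\qquad(\{3\},\{2,4\}),\qquad(\{3,5\},\{4\}).$$

No edge joins the two supports, and $\det Dv=1$, so $\hat Z_1$ and $\hat Z_2$ are nonadjacent. The identity matching is correct on a half-space, and under it $\hat Z_1$ has no surplus edge. Yet $\hat Z_1=\pm Z_5$ on another half-space, although $1\notin\Psi_5$. Thus a locally correct matching can require $B$ to contain more than the endpoints of its surplus edges.

**Connection with nonlinear ICA.** For independent latent variables, Theorem 1 says that a fit with $s$ edges recovers at least $n-2s$ of them up to strictly monotone transformations.

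### 3.2. From Nearly Sparsest Fits to Sparsest Fits

Some graphs do not admit a small positive surplus. If $\mathcal M_Z$ is not complete, define

$$\tau=\min\{|N_i\setminus N_j|:\ N_i\not\subseteq N_j\}.$$

**Theorem 2 (Sparsity gap).** *Assume A1 and A2, and let $\mathcal M_Z$ be incomplete. In every exact fit with $s>0$, under the permutation constructed for Theorem 1, some variable has at least $\tau$ surplus edges. Moreover, there is an exact fit with $s=\tau$.*

The proof is in Appendix F. A loose degree constraint can therefore replace minimization. For instance, a $D$-regular network with $D\ge2$ and no cycle of length three or four has $\tau=D-1$. Every exact fit of maximum degree at most $2D-2$ is then a sparsest fit.

**Discussion on sufficient changes.** One might hope for a similar bound when A2 fails by a small rank deficiency. The next result, proved in Appendix G, rules this out.

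**Proposition 4.** *For every $n\ge3$, there is a model satisfying A1 whose Markov network is a star and in which the vectors of A2 have rank at least $2n+|\mathcal M_Z|-1$ everywhere, with the following property. Some smooth exact fit, sparsest among fits for which $v$ is a $C^2$-diffeomorphism, has $s=0$, while each of the $n-1$ true leaves depends on every estimated leaf.*

## 4. Consequences for Estimation

### 4.1. Reading the Surplus from the Fit

Although $s$ is defined through the unknown network, a smooth fit reveals it. Suppose that $v$ is a $C^2$-diffeomorphism. The fitted log-density ratios are $\hat F=F\circ v$. By the chain rule for $v$ and $v^{-1}$, the first and second partial derivatives of $\hat F$ at $y$ span the same space as those of $F$ at $v(y)$. Wherever A2 holds, this gives

$$s=2n+|\mathcal M_{\hat Z}|-\dim\operatorname{span}\{\partial_k\hat F(y),\ \partial_k\partial_l\hat F(y):k,l\in[n]\}. \tag{3}$$

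The bound in Theorem 1 can thus be evaluated without finding a sparsest fit.

### 4.2. Approximate Fits

Limits of smooth maps with bounded Lipschitz constants need not be smooth. Theorem 1 covers such limits, which yields the following result (Appendix H).

**Corollary 1.** *Fix a model satisfying A1 and A2, a compact set $K\subset\mathbb R^n$, and numbers $L\ge1$, $\varepsilon>0$. There is $\delta>0$ with the following property. Consider a fitted model with positive latent densities, for which $v$ is an $L$-bi-Lipschitz homeomorphism and $\|v(0)\|\le L$. Suppose it matches each domain within total variation distance $\delta$. Then $v$ is uniformly within $\varepsilon$ on $K$ of a homeomorphism that satisfies the conclusions of Theorem 1 with the fitted network $\mathcal M_{\hat Z}$.*

### 4.3. Removing Surplus Edges Continuously

Every $C^1$-diffeomorphism $w$ of $\mathbb R^n$ defines an exact fit through $\hat g=g\circ w$ and $\hat p_u=(p_u\circ w)|\det Dw|$. Write $\mathcal M(w)$ for its Markov network.

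**Theorem 3 (No spurious valleys).** *Assume A1 and A2, and let $v$ be a $C^1$-diffeomorphism. There is a path $(v_t)_{t\in[0,1]}$ of $C^1$-diffeomorphisms from $v$ to a signed permutation, with $v_t(y)$ and $Dv_t(y)$ jointly continuous, such that $\mathcal M(v_{t'})\subseteq\mathcal M(v_t)$ whenever $t\le t'$.*

The proof is in Appendix I. Hence the truth can always be reached without losing the exact fit or adding an edge. The theorem asserts the existence of a path and makes no claim about a particular optimizer.

## 5. Related Work

The model, the assumptions and the notion of intimate neighbors are due to Zhang et al. (2024). For smooth fits they also prove that the true network embeds in the learned one. Ng et al. (2025a) recover the DAG for additive and heteroscedastic noise models, and Ng et al. (2025b) treat domain adaptation. Both minimize the edge count exactly. Lachapelle et al. (2026) obtain partial disentanglement from sparse temporal and action graphs, assuming that the learned graph has no more edges than the true one. The linear counterpart of the case $s=0$ is the description of the group of a Gaussian graphical model by Draisma et al. (2013). We know of no earlier bound in terms of the surplus.

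Nonsmooth mixing has been treated under parametric latent models, for instance piecewise affine mixing of Gaussian mixtures (Kivva et al., 2022). Buchholz & Schölkopf (2024) study robustness for mixing functions close to local isometries. Position-dependent rotations, which we use in two constructions, go back to Hyvärinen & Pajunen (1999).

Relation (2) is the usual adjacency between homomorphisms of graphs with loops. Neighborhood containment appears in that literature as folding (Brightwell & Winkler, 2000; Babson & Kozlov, 2006). The term spurious valley follows Venturi et al. (2019), and the rescaling used for Theorem 3 is classical (Milnor, 1965, §6).

## 6. Conclusion and Discussions

Under sufficient changes, identifiability degrades gradually with the sparsity of the fit: $s$ surplus edges produce at most $2s$ exceptional estimates, for arbitrary homeomorphic mixing. The sufficient change condition has no comparable slack in the worst case. Our results concern population distributions, and Corollary 1 gives no rate. Explicit rates, and algorithms that follow the paths of Theorem 3, remain open.

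# Supplementary Material

We use invariance of domain: a continuous injection from an open subset of $\mathbb R^r$ into $\mathbb R^r$ is an open map. In particular, a nonempty open subset of $\mathbb R^r$ admits no continuous injection into a Euclidean space of smaller dimension. A *box* is a product of nonempty open intervals.

## A. Proofs of Useful Lemmas

**Lemma 1.** *Under A1 and A2, every point has a neighborhood $U$ with the following property. If $a,\ a+x,\ a+x',\ b\in U$ and*

$$F(a)+F(b)=F(a+x)+F(a+x'),$$

*then $b=a+x+x'$, and $x_ix'_j=0$ whenever $j\in N_i$.*

*Proof.* Fix a point $z$. Choose $\eta>0$ so that the vectors of A2 at $z$ remain independent when each is moved by at most $\eta$. Choose $r$ so that each of these derivatives stays within $\eta$ of its value at $z$ on the ball of radius $3r$ about $z$. Let $U$ be the concentric ball of radius $r$.

Put $c=a+x+x'$ and $\xi=b-c$. The point $c$ lies in the larger ball. The hypothesis gives

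$$
\begin{aligned}
0&=[F(b)-F(c)]+[F(c)-F(a+x)-F(a+x')+F(a)]\\
&=\sum_i\xi_i\int_0^1\partial_iF(c+t\xi)\,dt+\sum_{i,j}x_ix_j'\int_0^1\!\!\int_0^1\partial_i\partial_jF(a+tx+t'x')\,dt\,dt'.
\end{aligned}
$$

Terms with $j\notin N_i$ vanish. The other integrals are averages within the larger ball, so they are independent once the equal integrals for $(i,j)$ and $(j,i)$ are combined. Therefore $\xi=0$, $x_ix_i'=0$ for all $i$, and $x_ix_j'+x_jx_i'=0$ on edges. If $x_ix_j'\ne0$ on an edge, then $x_i'=0$, which contradicts the last equation. ∎

**Lemma 2.** *Let $v$ be a homeomorphism of $\mathbb R^n$ and $S\subseteq[n]$. If $v_S(y)=w(y_S)$, then $w$ is a homeomorphism of $\mathbb R^S$.*

*Proof.* The map $w$ is continuous and surjective. Fix $z_S$. For each $y_S\in w^{-1}(z_S)$, the map $v_{S^c}(y_S,\cdot)$ is a continuous injection of $\mathbb R^{S^c}$ into itself, so its image is open. Since $v$ is bijective, these images partition $\mathbb R^{S^c}$. By connectedness there is only one. Thus $w$ is injective, and invariance of domain finishes the proof. ∎

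## B. Proof of Proposition 1

Likelihood ratios are preserved by bimeasurable bijections, so

$$\log\hat p_u-\log\hat p_0=F_u\circ v\quad\text{almost everywhere}.$$

By conditional independence and positivity, each $\log\hat p_u$ is almost everywhere the sum of a function not involving $y_k$ and a function not involving $y_l$. For fixed $\alpha,\beta$, the mixed difference of $F\circ v$ therefore vanishes for almost every $y$. Since $F\circ v$ is continuous,

$$\Delta_{kl}(F\circ v)=0\qquad\text{whenever }l\notin\hat N_k. \tag{4}$$

This is the only property of the fit used in the rest of this proof and in the proof of Theorem 1.

Fix $y$ and put $h(\alpha,\beta)=v(y+\alpha e_k+\beta e_l)$. By (4), Lemma 1 and continuity, each point of the plane has a neighborhood in which the mixed difference of $h$ vanishes on all axis-parallel rectangles. Any compact rectangle can be subdivided into such rectangles, and mixed differences add. This proves (a) and gives $h(\alpha,\beta)=A(\alpha)+C(\beta)$.

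Suppose $y\in\Omega_{ik}\cap\Omega_{jl}$. Then $A_i$ is not locally constant at some $\alpha_0$, and $C_j$ is not locally constant at some $\beta_0$. So there are arbitrarily small rectangles with corner $(\alpha_0,\beta_0)$ for which

$$x=A(\alpha)-A(\alpha_0),\qquad x'=C(\beta)-C(\beta_0)$$

satisfy $x_ix_j'\ne0$. Lemma 1 gives $j\notin N_i$, proving (b). ∎

For differentiable fits there is a converse.

**Lemma 3.** *Assume A1 and A2, and let $w$ be a $C^1$-diffeomorphism. Distinct $k,l$ are nonadjacent in $\mathcal M(w)$ if and only if $w$ satisfies (a) and (b) of Proposition 1 and $\Delta_{kl}\log|\det Dw|=0$. In particular, for $w(y)=Jy$, they are adjacent if and only if $J_{ik}J_{jl}\neq0$ for some $i$ and some $j\in N_i$.*

*Proof.* Conditions (a) and (b) are necessary by Proposition 1, so assume they hold. The corners of a rectangle in directions $k,l$ are then mapped to points $a,\ a+x,\ a+x',\ a+x+x'$ with $x_ix_j'=0$ for $j\in N_i$. The mixed difference of $\log p_u\circ w$ on the rectangle is an average of $x^\top(\nabla^2\log p_u)x'$, which is zero.

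Hence $\Delta_{kl}\log\hat p_u=0$ if and only if $\Delta_{kl}\log|\det Dw|=0$. For a continuous positive density, the former identity is equivalent to conditional independence. ∎

## C. Proof of Proposition 2

Call a closed set $E$ *thin* if $Q\setminus E$ is nonempty and connected for every box $Q$. Then $W\setminus E$ is dense in $W$ and connected for every connected open set $W$. Indeed, a locally constant function on $W\setminus E$ is constant on $Q\setminus E$ for each box $Q\subseteq W$, so it extends to a locally constant function on $W$. It follows that finite unions of thin sets are thin.

Suppose $y$ lies in no $\Omega_\pi$. Then the bipartite graph $\{(i,k):y\in\Omega_{ik}\}$ has no perfect matching. By Hall's marriage theorem, there are $I,K\subseteq[n]$ with $|I|<|K|$ such that $y$ belongs to the closed set

$$E=\{y:\ y\notin\Omega_{ik}\text{ for all }i\notin I,\ k\in K\}.$$

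Conversely, $E$ meets no $\Omega_\pi$. It thus suffices to show that each such $E$ is thin.

Put $f=v_{I^c}$. A *$k$-line* is a translate of $\mathbb Re_k$, and a *$K$-plane* is a translate of $\mathbb R^K$. The set $E$ consists of the points $y$ such that $f$ is constant on the $k$-line through $y$ for every $k\in K$.

**Step 1: $E$ contains no box of a $K$-plane.** The map $f$ cannot be constant on such a box, since $v_I$ would then inject the box continuously into $\mathbb R^I$. But $f$ is constant on any such box contained in $E$. In particular, $E$ is nowhere dense.

**Step 2: for $k\in K$, the union of the $k$-lines meeting $E$ has empty interior.** Suppose it contains a box $Q$. Then $f$ is constant on every $k$-line meeting $Q$. Given $y\in Q$, choose $y^*\in E$ on its $k$-line. For $l\in K$ and $y+te_l\in Q$, we get

$$f(y+te_l)=f(y^*+te_l)=f(y^*)=f(y).$$

So $f$ is constant on the intersection of $Q$ with each $K$-plane. Step 1 showed that this is impossible.

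**Step 3: $Q\setminus E$ is connected for every box $Q$.** Let $\chi$ be locally constant on $Q\setminus E$.

Two points of $Q\setminus E$ on the same $k$-line, with $k\in K$, have the same value. To see this, use Step 2 to translate both slightly so that their line misses $E$.

Two points of $Q\setminus E$ in the same $K$-plane also have the same value. Join them in $Q$ by finitely many segments in directions from $K$. Since $E$ is closed and nowhere dense, an arbitrarily small translation moves all corners off $E$. Now apply the previous paragraph to each segment.

By Step 1, every $K$-plane meeting $Q$ also meets $Q\setminus E$. So $\chi$ induces a function on the whole projection of $Q$ to $\mathbb R^{K^c}$. This function is locally constant because the projection is open. It is therefore constant, and so is $\chi$. ∎

## D. Proof of Proposition 3

Given a partition $\mathcal P$ of $[n]$, call a set *saturated* if it is a union of blocks. For $U\subseteq[n]$, define:

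- $a(U)$, the number of blocks meeting $U$;
- $b(U)$, the number of blocks contained in $U$;
- $c(U)$, equal to $0$ if $U$ is saturated and to $1$ otherwise.

Consider the potential

$$\Phi(\mathcal P)=\sum_{i=1}^n\Big[a(\hat N_i)-a(N_i)+b(\hat N_i)-b(N_i)+c(\hat N_i)+c(N_i)\Big]. \tag{5}$$

List $\mathcal C$ as $\pi_0=\mathrm{id},\pi_1,\pi_2,\dots$ so that each member after the first is compatible with an earlier one. Let $\mathcal P_r$ be the partition into orbits of the group generated by $\pi_0,\dots,\pi_r$. A set is saturated for $\mathcal P_r$ exactly when all these permutations preserve it. The blocks of $\mathcal P_0$ are singletons, so

$$\Phi(\mathcal P_0)=2\sum_i\big(|\hat N_i|-|N_i|\big)=4s.$$

**The potential does not increase.** Let $\pi'=\pi_r$, and let $\pi$ be an earlier embedding compatible with it. Call the blocks of $\mathcal P_{r-1}$ old and those of $\mathcal P_r$ new. The permutation $\pi$ preserves every old and every new block, and $\pi(N_j)\subseteq\hat N_{\pi(j)}$. For either partition we can therefore regroup (5) as

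$$\Phi=\sum_j\big[\alpha_j+c(N_j)\big]+\sum_j\big[\beta_j+c(\hat N_{\pi(j)})\big],$$

where

$$
\begin{aligned}
\alpha_j&=\#\{\text{blocks that meet }\hat N_{\pi(j)}\text{ but not }N_j\},\\
\beta_j&=\#\{\text{blocks contained in }\hat N_{\pi(j)}\text{ but not in }N_j\}.
\end{aligned}
$$

Each new block counted by $\alpha_j$ contains an old block counted by $\alpha_j$. Thus $\alpha_j$ does not increase. It strictly decreases if some counted old block lies in an uncounted new block. The same statements hold for $\beta_j$. It remains to examine the two ways in which a term $c$ can rise from $0$ to $1$.

- *$N_j$ stops being saturated.* Then some $x\in N_j$ has $\pi'(x)\notin N_j$. By (2), $\pi'(x)\in\hat N_{\pi(j)}$. The old block of $\pi'(x)$ misses $N_j$, because $N_j$ was saturated, so it is counted by $\alpha_j$. Its new block contains $x$ and is not counted. Hence $\alpha_j$ drops.

- *$\hat N_{\pi(j)}$ stops being saturated.* Then some $x\in\hat N_{\pi(j)}$ has $\pi'(x)\notin\hat N_{\pi(j)}$. By (2), $x\notin N_j$. The old block of $x$ lies in $\hat N_{\pi(j)}$, because that set was saturated, so it is counted by $\beta_j$. Its new block contains $\pi'(x)$ and is not counted. Hence $\beta_j$ drops.

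No bracket increases, so the final partition has $\Phi\le4s$.

**Counting exceptional variables.** For the final partition, let $B$ be the set of $i$ such that $N_i\ne\hat N_i$ or $N_i$ is not saturated. The claimed equalities hold outside $B$. Since $N_i\subseteq\hat N_i$, every summand of (5) is nonnegative. For $i\in B$ the summand is at least $2$:

- If neither set is saturated, the two $c$ terms give $2$.
- If both are saturated, they differ by a block, so the differences in $a$ and in $b$ are both positive.
- If only $N_i$ is saturated, then $c(\hat N_i)=1$ and the difference in $a$ is positive.
- If only $\hat N_i$ is saturated, then $c(N_i)=1$ and the difference in $b$ is positive.

Hence $2|B|\le4s$. ∎

## E. Proof of Theorem 1

Let $\mathcal C=\{\pi:\Omega_\pi\ne\varnothing\}$. Proposition 1(b) gives

$$\Omega_{ij}\cap\Omega_\pi\neq\varnothing\quad\Longrightarrow\quad\pi(N_i)\subseteq\hat N_j. \tag{6}$$

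Thus the members of $\mathcal C$ are embeddings, and two members are compatible whenever their sets $\Omega_\pi$ overlap. By Proposition 2, these open sets have a nonempty connected union, so any two are linked by a chain of overlaps. In particular, an embedding exists and $s\geq0$.

Relabel the estimates so that some member of $\mathcal C$ is the identity, and take $B$ from Proposition 3. This proves (a).

For (b), suppose that $Z_i$ depends on $\hat Z_j$. By density, the nonempty open set $\Omega_{ij}$ meets some $\Omega_\pi$, so $\pi(N_i)\subseteq\hat N_j$. If $j\notin B$, then $\hat N_j=\pi(N_j)$. Hence $N_i\subseteq N_j$, which means $j\in\{i\}\cup\Psi_i$. If $i\notin B$, then $N_i=\pi(N_i)\subseteq\hat N_j$.

For (c), suppose $N_i\cap B=\varnothing$, and let $S=\{i\}\cup\Psi_i\subseteq N_i$. Let $j\in S$, and suppose that $Z_j$ depends on $\hat Z_k$. Since $j\notin B$, part (b) gives $N_i\subseteq N_j\subseteq\hat N_k$. Then $k\in\hat N_i=N_i$, so $k\notin B$ and $\hat N_k=N_k$. Therefore $k\in S$. We have shown that $Z_S$ is a function of $\hat Z_S$. By Lemma 2, $\hat Z_S$ is a function of $Z_S$. ∎

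## F. Proof of Theorem 2

Keep the notation of Appendix E, and suppose that $|\hat N_j\setminus N_j|<\tau$ for every $j$. We show that $s=0$.

Let $\mathcal C_0$ consist of those $\pi\in\mathcal C$ with $N_{\pi(i)}=N_i$ for all $i$. It contains the identity. Each $\pi\in\mathcal C_0$ preserves every $N_i$, because

$$x\in N_i\iff i\in N_x=N_{\pi(x)}\iff\pi(x)\in N_i.$$

If $\Omega_{ij}$ meets $\Omega_\pi$ for such a $\pi$, then (6) gives $N_i\subseteq\hat N_j$. Hence $|N_i\setminus N_j|<\tau$, which forces $N_i\subseteq N_j$.

In particular, if $\Omega_{\pi'}$ meets $\Omega_\pi$, then $N_i\subseteq N_{\pi'(i)}$ for all $i$. Summing cardinalities gives $\pi'\in\mathcal C_0$. By connectedness, $\mathcal C_0=\mathcal C$. By density, $Z_i$ depends on $\hat Z_j$ only if $N_i\subseteq N_j$.

Now let $l\notin N_k$. Put

$$D_k=\{i:N_i\subseteq N_k\},\qquad D_l=\{i:N_i\subseteq N_l\},\qquad C=[n]\setminus(D_k\cup D_l).$$

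The sets $D_k$ and $D_l$ are disjoint and no edge joins them. Otherwise there would be $i\in D_k$ and $j\in D_l$ with $j\in N_i\subseteq N_k$, giving $k\in N_j\subseteq N_l$. For positive densities, the pairwise Markov property implies the global one (Lauritzen, 1996, Chapter 3). So $Z_{D_k}$ and $Z_{D_l}$ are independent given $Z_C$ in every domain.

Each of the sets $S=C$, $C\cup D_k$, $C\cup D_l$ contains the intimate neighbors of its members. By Lemma 2, $Z_S$ and $\hat Z_S$ generate the same $\sigma$-algebra. Hence $\hat Z_{D_k}$ and $\hat Z_{D_l}$ are independent given $\hat Z_C$. The weak union property of conditional independence gives $l\notin\hat N_k$. Thus $s=0$.

Finally, choose $i,j$ attaining $\tau$, and let $v(y)=y+y_je_i$. By Lemma 3, its network is obtained from $\mathcal M_Z$ by joining $j$ to $N_i\setminus N_j$. Its surplus is $\tau$. ∎

## G. Proof of Proposition 4

Write $q=n-1$. Let $t$ denote the value of the center and $z\in\mathbb R^q$ the values of the leaves. Choose a finite sequence of transpositions $(i_a\,j_a)$ whose successive products visit every permutation of $[q]$. Choose smooth functions $\phi_a:\mathbb R\to[0,1]$ with disjoint compact supports, arranged from left to right, such that $\phi_a=1$ on an open interval $I_a$. Set

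$$\Lambda(t)=I-\tfrac12\sum_a\phi_a(t)(e_{i_a}-e_{j_a})(e_{i_a}-e_{j_a})^\top .$$

This matrix is symmetric and stochastic. It has rank at least $q-1$ and equals $I$ for large $|t|$. On $I_a$, its rows $i_a$ and $j_a$ coincide.

Consider the exponential family

$$p(t,z)\propto\exp\Big(\mu t-\tfrac12\kappa t^2+\sum_i(b_i+c_it)z_i-\tfrac12\sum_i(\Lambda(t)\lambda)_iz_i^2\Big).$$

It is integrable for parameters near $\kappa=1$, $\lambda=\mathbf 1$, $\mu=0$, $b=c=0$. The leaves are independent given the center, so each density factorizes along the outward star DAG. Take $3q+3$ affinely independent parameter vectors in this neighborhood as the domains. Then $F$ is an invertible affine image of

$$T(t,z)=\big(t,\ t^2,\ z,\ tz,\ \Lambda(t)(z_1^2,\dots,z_q^2)^\top\big).$$

The $2q+2$ vectors $\partial_tT$, $\partial_t^2T$, $\partial_iT$, $\partial_t\partial_iT$ are independent on the first $2q+2$ coordinates. In particular, every edge of the star is present. The remaining vectors of A2 are $\partial_i^2T=(0,2\Lambda(t)e_i)$. The total rank is therefore

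$$2q+2+\operatorname{rank}\Lambda(t)\ \ge\ 3q+1=2n+|\mathcal M_Z|-1,$$

and A2 holds for large $|t|$. At such a point, (3) gives $s\ge0$ for every fit in which $v$ is a $C^2$-diffeomorphism, since the span in (3) is generated by $2n+|\mathcal M_{\hat Z}|$ vectors.

Let $R(t)$ be a smooth path of rotations starting at $I$. Within $I_a$, multiply it on the left by a rotation in the plane $(i_a,j_a)$ whose angle runs from $0$ to a quarter turn. Keep it constant between these intervals. Then

$$R(t)^\top\operatorname{diag}(\Lambda(t)\lambda)R(t)$$

is always diagonal. Between the intervals this holds because $R$ is a signed permutation. Within $I_a$, it holds because the current plane rotation commutes with the diagonal matrix.

The map $v(t,y)=(t,R(t)y)$ has Jacobian determinant one. The estimated leaves are thus independent given the center, so $s=0$. By the choice of transpositions, each true leaf equals each estimated leaf, up to sign, on some interval of $t$. ∎

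## H. Proof of Corollary 1

Suppose the statement fails, and take counterexamples $v^{(r)}$ with errors tending to zero. Passing to a subsequence, we may assume that they share one fitted network. By the Arzelà–Ascoli theorem, we may also assume that $v^{(r)}\to v^*$ locally uniformly. The limit is bi-Lipschitz. Its image is open and closed, so it is a homeomorphism of $\mathbb R^n$.

Let $q_u^{(r)}$ be the density of $v^{(r)}(\hat Z)$ under the $r$-th fitted model. It exists and is positive almost everywhere, because bi-Lipschitz maps preserve null sets. By assumption, $q_u^{(r)}\to p_u$ in $L^1$. Hence

$$F^{(r)}=\big(\log q_u^{(r)}-\log q_0^{(r)}\big)_{u=1}^m$$

converges to $F$ in measure on bounded sets. The maps $v^{(r)}$ send any bounded set into a common bounded set and distort volume by a factor of at most $L^n$. Therefore $F^{(r)}\circ v^{(r)}\to F\circ v^*$ in measure on bounded sets.

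The function $F^{(r)}\circ v^{(r)}$ is the vector of fitted log-density ratios. For fixed increments, its mixed differences across nonadjacent pairs vanish almost everywhere. This property passes to the limit, and continuity gives (4) for $v^*$. The proof of Theorem 1 now applies to $v^*$, a contradiction for large $r$. ∎

## I. Proof of Theorem 3

The conditions in Lemma 3 are unchanged when a constant is added to $w$, or when $w(y)$ is replaced by $w(\rho y)/\rho$ with $\rho>0$. First translate $v$ continuously so that $v(0)=0$. Then follow $v(\rho y)/\rho$ as $\rho$ decreases from $1$ to $0$.

The network is constant while $\rho>0$. At $\rho=0$, the path and its derivative extend continuously to the linear map $J=Dv(0)$. If $J_{ik}\ne0$, then $0\in\Omega_{ik}$. Proposition 1(b) and Lemma 3 therefore give $\mathcal M(J)\subseteq\mathcal M(v)$.

Next treat the rows of $J$ in turn. In the cofactor expansion along the current row, choose an entry whose term has the same sign as $\det J$. Multiply all other entries of that row by a factor decreasing from $1$ to $0$. The determinant is affine in this factor and has the same sign at both ends, so the matrix stays invertible.

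After the last row, the matrix is invertible and has one nonzero entry in each row. Rescale these entries continuously to $\pm1$ to obtain a signed permutation. The support of the matrix never grows during these steps. By Lemma 3, the network never gains an edge. ∎
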